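\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rs}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{A Lower Bound for Linear-Quadratic-Gaussian Control with Shared Randomness and No Prefix Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies infinite-horizon Linear Quadratic Gaussian (LQG) control over a noiseless binary channel with shared randomness. The plant is time-invariant, fully observed, stabilizable and detectable through the cost, and its noise is nondegenerate. Prefix-free packets are known to need an average length of at least the minimum directed information $\cR$. For arbitrary packets, the known bound is smaller by about $\log_2\cR$ bits. We prove a bound for arbitrary packets whose loss depends instead on the dimension and on two traces formed from the error covariance. For each fixed plant, the loss is bounded uniformly over all cost targets. If the weight on the estimation error is positive definite and the target lies within an explicit margin of the full-information cost, the loss is at most an absolute constant in every dimension. We also give a matching code for any number of identical scalar loops with nonzero feedback gain, when the allowed error variance is at most half the noise variance. This determines their minimum bitrate to within an absolute constant. For a single loop, the characterization extends to all cost targets.
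\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} letter concerns the number of bits that must cross a feedback link for a linear plant to meet a quadratic cost target. At each time step, an encoder observes the state and sends a binary packet of variable length to the controller. The two ends may share randomness. On many links, a clock or a lower protocol layer marks the end of each packet. The packets then need not be prefix-free, and their lengths can carry information.

Let $\cR$ be the least directed information (DI) rate from states to control inputs that is compatible with the cost target. The main theorem of Cuvelier, Tanaka, and Heath \cite{CTH} states that the bitrate is at least the DI, and hence at least $\cR$, if the packets obey a prefix constraint. For the minimum bitrate $\cL$ without that constraint, they obtain
\begin{equation}\label{eq:old}
\cL\ge\theta^{-1}(\cR)\ge\cR-\log_2(1+\cR)-\log_2 e,
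\end{equation}
where $\theta(x)=x+(1+x)\log_2(1+x)-x\log_2x$. The loss $\cR-\theta^{-1}(\cR)$ is $\log_2\cR+O(1)$ for large $\cR$. It diverges whether $\cR$ grows through a tighter target or through a larger plant.

We show that for such targets and plants the prefix hypothesis can often be removed at a constant price. The reason is that two effects compete. The packet length conveys about the logarithm of its spread, but a large spread degrades control. On the other hand, a discrete message cannot reproduce the optimal Gaussian channel without waste. For a well-conditioned plant of dimension $m$ under a strict target, each effect is worth $\frac12\log_2m$ bits, and they cancel.

\subsection{Literature Review}
The DI bound for prefix-free feedback originates in \cite{Silva}. It was extended to MIMO plants in \cite{TanakaISIT} and reduced to a semidefinite program in \cite{SDP}. Proofs that remain valid with shared randomness are given in \cite{Derpich} and \cite{CTH}. Recently, \cite{Atay} showed that prefix-free codes come within a logarithmic gap of the DI for general nonlinear plants. Control without prefix constraints is treated in \cite{KH} and \cite{CTH}. Both bound the entropy of the packet and then apply an inequality for lossless one-to-one codes \cite{AO,SV}. The Shannon lower bound for lossy one-to-one codes in \cite{Merhav} also has a logarithmic loss. We know of no earlier converse for our problem that avoids it.

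The two competing effects have been studied separately for memoryless sources at blocklength $n$. Dropping the prefix constraint typically saves $\frac12\log n$ in lossless coding \cite{SV}. Lossy coding and channel simulation typically have redundancy $\frac12\log n$ \cite{ZYW,SW}; see \cite{FHAL} for one-shot characterizations. Our Lemma \ref{lem:slack} is a closed-loop counterpart of those redundancy results. Its difficulty is that the law of the encoder's input is shaped by the code. Our use of the entropy power inequality follows \cite{KH}, and Lemma \ref{lem:step} uses level sets in the manner of layered entropy \cite{LiLayer}. Our codes build on the Poisson functional representation \cite{LEG,LA}, which was applied to lossy coding without prefix constraints in \cite{LiPoint}.

\subsection{Our contributions}
Under the assumptions of Section \ref{sec:model}, we prove the following.
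\begin{enumerate}
\item A lower bound on $\cL$ for MIMO plants, with no prefix constraint (Theorem \ref{thm:main}).
\item For each plant, $\cR-\cL$ is bounded above over all cost targets. For a positive definite error weight and a sufficiently strict target, it is at most an absolute constant (Corollary \ref{cor:rd}).
\item For $m$ identical scalar loops with pole $\alpha$, unit noise variance, nonzero gain, and allowed error variance $D\le\frac12$,
\[
\cL=\cR-\log_2\Big[m\ln\Big(1+\frac{1+\alpha^2D}{m}\Big)\Big]+O(1),
\]
uniformly in $m$, $\alpha$, and $D$ (Theorem \ref{thm:tight}). Corollary \ref{cor:scalar} covers all $D$ when $m=1$.
\end{enumerate}
These are bounds in terms of the minimized DI over an infinite horizon, and we do not sharpen \cite{CTH} for prefix-free codes. Our absolute constants are not optimized, so \eqref{eq:old} may be numerically better than Theorem \ref{thm:main} at moderate rates. Lemma \ref{lem:step} gives a simpler bound with a small explicit constant.

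\subsection{Notation}
Random variables are in boldface, and $\rs x^t=(\rs x_0,\dots,\rs x_t)$. The length of $a\in\{0,1\}^*$ is $\ell(a)$, and the empty string is allowed. We write $\|x\|_M^2=x\tp Mx$ and $x_\pm=\max(\pm x,0)$. The standard normal density is $\phi$, and $h$ is differential entropy in nats. The letter $C$ denotes a positive absolute constant that may change from line to line. We write $f\asymp g$ if $f/C\le g\le Cf$.

\section{System Model and Problem Formulation}\label{sec:model}
The state $\rs x_t\in\mathbb R^m$ obeys
\begin{equation}
\rs x_{t+1}=A\rs x_t+B\rs u_t+\rs w_t,
\end{equation}
where $\rs x_0\sim\mathcal N(0,X_0)$ and the $\rs w_t\sim\mathcal N(0,W)$ are IID with $W\succ0$. Both ends know a random element $\rs d$, and $\rs d$, $\rs x_0$, $\{\rs w_t\}$ are mutually independent. The packet $\rs a_t\in\{0,1\}^*$ is a measurable function of $(\rs d,\rs x^t)$, and $\rs u_t$ is a measurable function of $(\rs d,\rs a^t)$. No condition is placed on the set of packets. This is equivalent to the model of \cite{CTH} with its prefix assumptions deleted. Indeed, the dither and all private randomness can be placed in $\rs d$, and conversely the first dither sample can carry $\rs d$.

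Fix $Q\succeq0$ and $R\succ0$. As in \cite{SDP}, $(A,B)$ is stabilizable and $(A,Q)$ is detectable. We study
\begin{equation}
\cL(\gamma)=\left\{\begin{aligned}
&\inf\ \limsup_{T\to\infty}\frac1{T+1}\sum\nolimits_{t=0}^T\E[\ell(\rs a_t)]\\
&\text{s.t. }\limsup_{T\to\infty}\frac1{T+1}\sum\nolimits_{t=0}^T\E\big[\|\rs x_{t+1}\|_Q^2+\|\rs u_t\|_R^2\big]\le\gamma .
\end{aligned}\right.
\end{equation}
Let $S$ be the stabilizing solution of $S=Q+A\tp SA-\Theta$, where $K=-(B\tp SB+R)^{-1}B\tp SA$ and $\Theta=K\tp(B\tp SB+R)K$. Completing squares gives the standard identity
\begin{multline}\label{eq:cost}
\sum_{t=0}^T\E\big[\|\rs x_{t+1}\|_Q^2+\|\rs u_t\|_R^2\big]=(T+1)\Tr(WS)+\sum_{t=0}^T\E\|\rs u_t-K\rs x_t\|^2_{B\tp SB+R}\\
+\E\|\rs x_0\|_{S-Q}^2-\E\|\rs x_{T+1}\|_{S-Q}^2 .
\end{multline}
We assume $\gamma>\Tr(WS)$ throughout. Put $\Sigma_P=APA\tp+W$ and
\[
\cP(\gamma)=\{P\succ0:\ P\preceq\Sigma_P,\ \Tr(\Theta P)+\Tr(WS)\le\gamma\},\qquad r(P)=\frac12\log_2\frac{\det\Sigma_P}{\det P}.
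\]
By \cite[Theorem 2]{SDP}, after eliminating its auxiliary matrix, the minimum DI rate at cost $\gamma$ is
\begin{equation}
\cR(\gamma)=\inf_{P\in\cP(\gamma)}r(P).
\end{equation}

We compare $\cL$ with $\cR$ because the function $\theta$ cannot be improved for the DI of an individual policy. To see this, take $A=B=0$ and $X_0=W$. Let $\rs a_t$ be a function of $\rs x_t$ with the maximum-entropy law for its mean length, and let $\rs u_t$ be an injective function of $\rs a_t$. The DI per step is then exactly $\theta(\E[\ell(\rs a_t)])$.

\section{Lower bounds}
\subsection{Lower bound without prefix constraints}
For $P\in\cP(\gamma)$, define
\begin{equation}
\tau=\Tr(W^{-1}\Sigma_P)\ge m,\qquad k=\Tr\big[(I-\Sigma_P^{-1}P)^2\big]\le m .
\end{equation}
The first trace measures the prediction error in units of the noise. The second roughly counts the directions in which one packet reduces the error by a constant factor. Let
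\begin{equation}\label{eq:Delta}
\Delta(P)=\log_2\frac{m\ln(1+\sqrt\tau/m)}{1+k/\sqrt\tau}\ \le\ \log_2\frac{\tau}{k+\sqrt\tau}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every system as in Section \ref{sec:model} and every $\gamma>\Tr(WS)$,
\begin{equation}
\cL(\gamma)\ \ge\ \inf_{P\in\cP(\gamma)}\{r(P)-\Delta(P)\}-C .
\end{equation}
\end{theorem}

The proof rests on Lemmas \ref{lem:step}--\ref{lem:spread}. Fix a policy with finite bitrate and cost at most $\gamma$. Let $\cF_t$ be generated by $(\rs d,\rs a^t)$, and set
\[
\rs e_t=\rs x_t-\E[\rs x_t|\cF_t],\qquad \rs z_t=\rs x_t-\E[\rs x_t|\cF_{t-1}],\qquad P_t=\E[\rs e_t\rs e_t\tp].
\]
Then $\rs z_{t+1}=A\rs e_t+\rs w_t$, and $\rs z_t-\rs e_t$ is $\cF_t$-measurable.

\begin{lemma}\label{lem:step}
For every $t\ge1$ and every positive definite $\tilde P\succeq P_t$,
\[
\E[\ell(\rs a_t)]\ge\frac12\log_2\frac{\det W}{\det\tilde P}-\frac12\log_2\big(4\pi e(m+1)\big).
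\]
\end{lemma}
\begin{IEEEproof}
Condition on $(\rs d,\rs x^{t-1})$. Then $\rs e_t=\rs w_{t-1}-c_{\rs a_t}$ for some fixed points $c_a$. Define
\[
\psi(w)=\min_a\big\{\ell(a)\ln2+\tfrac12\|w-c_a\|^2_{\tilde P^{-1}}\big\}.
\]
Fewer than $2e^x$ strings satisfy $\ell(a)\ln2\le x$. A union bound and translation invariance therefore give
\[
\operatorname{vol}\{\psi\le x\}\le\int\#\big\{a:\ell(a)\ln2\le x-\tfrac12\|w\|^2_{\tilde P^{-1}}\big\}\,dw\le 2(2\pi)^{m/2}(\det\tilde P)^{1/2}e^x=:V_0e^x .
\]
Let $V(w)$ be the volume of $\{w':\|w'\|_{W^{-1}}\le\|w\|_{W^{-1}}\}$. These ellipsoids have the largest $\mathcal N(0,W)$ measure among sets of their volume. Hence $\psi(\rs w_{t-1})$ stochastically dominates $\ln(V(\rs w_{t-1})/V_0)$. With $n=m/2$, the logarithmic moment of a chi-squared variable gives
\[
\E[\psi(\rs w_{t-1})]\ge\frac12\ln\frac{\det W}{\det\tilde P}+n\frac{\Gamma'(n)}{\Gamma(n)}-\ln\Gamma(n+1)-\ln2 .
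\]
Averaged over the conditioning, the left side is at most $\E[\ell(\rs a_t)]\ln2+n$. Now use the standard bounds
\[
\ln\Gamma(n+1)\le n\ln n-n+\tfrac12\ln(2\pi n)+\tfrac1{12n},\qquad \tfrac{\Gamma'(n)}{\Gamma(n)}\ge\ln n-\tfrac1{2n}-\tfrac1{12n^2},
\]
together with $\frac1{3m}\le\frac12\ln(1+\frac1m)$.
\end{IEEEproof}

This lemma applies to each packet separately, and its proof also covers time-varying $A$ and $B$. As an example, take $m=1$, $|A|\le2$, and an allowed error variance of $2^{-20}W$, so that $\cR\approx10$. The lemma and Jensen's inequality give $6.95$ bits, whereas $\theta^{-1}(\cR)<5.9$.

We next pass to time averages. Choose $H$ so that $A-HQ$ is stable. The recursion $\rs x_{t+1}=(A-HQ)\rs x_t+HQ\rs x_t+B\rs u_t+\rs w_t$ and the cost constraint give $\sum_{t\le T}\E\|\rs x_t\|^2=O(T)$. So there is a sequence of horizons $T\to\infty$ along which $\E\|\rs x_{T+1}\|^2$ is bounded. Along it, write
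\[
\av{\rs v}=\lim\frac1T\sum\nolimits_{t=1}^T\E[\rs v_t].
\]
Only finitely many such averages occur, and all are bounded. We refine the sequence so that they converge. Since $\rs z_1$ and $\rs z_{T+1}$ have bounded second moments, the averages of $\rs z_t\rs z_t\tp$, $|\|\rs z_t\|^2-m|$, and $h(\rs z_t|\cF_{t-1})$ are unchanged when $t$ is replaced by $t+1$.

Let $P=\av{\rs e\rs e\tp}$, so that $\av{\rs z\rs z\tp}=\Sigma_P\succeq P$. Since $\rs u_t$ is $\cF_t$-measurable, \eqref{eq:cost} gives $\Tr(\Theta P)+\Tr(WS)\le\gamma$. Apply Lemma \ref{lem:step} with $\tilde P=P_t+\epsilon I$, use the concavity of $\log\det$, and let $\epsilon\downarrow0$. As the bitrate is finite, $P\succ0$. Thus $P\in\cP(\gamma)$. For this $P$, put
\[
\rho=r(P)\ln2,\qquad\sigma=m\ln(1+\sqrt\tau/m),\qquad\omega=\max(1,k/\sqrt\tau),\qquad\bm\lambda_t=\ell(\rs a_t)\ln2 .
\]
We will use
\begin{equation}\label{eq:sizes}
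\omega\le\sqrt m\le\min(m,\sqrt\tau)\le\sigma/\ln2,\qquad\sigma\le\sqrt\tau .
\end{equation}
Since $2\omega\ge1+k/\sqrt\tau$, Theorem \ref{thm:main} will follow from
\begin{equation}\label{eq:goal}
\rho-\av{\bm\lambda}\le\ln(\sigma/\omega)+C .
\end{equation}

Let $\varepsilon_i\in(0,1]$ be the eigenvalues of $\Sigma_P^{-1}W$, so that $\sum_i1/\varepsilon_i=\tau$. Take a singular value decomposition $\Sigma_P^{-1/2}AP^{1/2}=O_1\diag(\sqrt{1-\varepsilon_i})O_2\tp$. For the rest of this subsection, replace $\rs z_t$ by $O_1\tp\Sigma_P^{-1/2}\rs z_t$ and $\rs e_t$ by $O_2\tp P^{-1/2}\rs e_t$. Then $\av{\rs z\rs z\tp}=\av{\rs e\rs e\tp}=I$, and
\begin{equation}\label{eq:white}
\rs z_{t+1,i}=\sqrt{1-\varepsilon_i}\,\rs e_{t,i}+\sqrt{\varepsilon_i}\,\bar{\rs w}_{t,i},\qquad\rs z_t=\rs y_t+G\rs e_t .
\end{equation}
Here $\bar{\rs w}_t$ is standard normal and independent of $(\cF_t,\rs e_t)$, $\rs y_t$ is $\cF_t$-measurable, and $G=O_1\tp\Sigma_P^{-1/2}P^{1/2}O_2$. We have $|\det G|=e^{-\rho}$. The matrix $M=I-G\tp G$ satisfies $0\preceq M\preceq I$ and $\Tr M^2=k$.

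We split the noise into two stages. Let $U=\diag(\sqrt{1-\varepsilon_i/2})$ and $V=\diag(\sqrt{\varepsilon_i/2})$. With auxiliary independent standard normal vectors $\rs g_t$ and $\rs g'_t$, define
\[
\bm\zeta_t=U\rs e_t+V\rs g_t,\qquad\bm\xi_t=V\rs e_t-U\rs g_t,\qquad\text{so that }\ \rs e_t=U\bm\zeta_t+V\bm\xi_t .
\]
Given $\cF_t$, the vector $\rs z_{t+1}$ has the same law as $\rs z'$, where
\begin{equation}\label{eq:second}
\rs z'_i=\sqrt{1-\varepsilon_i'}\,\bm\zeta_{t,i}+\sqrt{\varepsilon_i'}\,\rs g'_{t,i},\qquad\varepsilon_i'=\frac{\varepsilon_i}{2-\varepsilon_i}\ge\frac{\varepsilon_i}2 .
\end{equation}
Let $f_t$ be the density of $\rs z_t$ given $\cF_{t-1}$, and $\tilde f_t$ that of $\bm\zeta_t$ given $\cF_t$. Both are mixtures of translates of a fixed Gaussian, so they are smooth, positive, and uniformly bounded. Define
\[
\bm\kappa_t=\ln\frac{f_t}{\phi}(\rs z_t),\qquad\tilde{\bm\kappa}_t=\ln\frac{\tilde f_t}{\phi}(\bm\zeta_t),\qquad\delta=\av{\tilde{\bm\kappa}},\qquad\nu=\av{\tilde{\bm\kappa}}-\av{\bm\kappa}.
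\]
We write $\nabla\bm\kappa_t$ for the gradient of $\ln(f_t/\phi)$ at $\rs z_t$. The number $\nu$ is the relative entropy removed by the second stage of noise.

\begin{lemma}\label{lem:diss}
We have $\nu\ge0$, $\ \sum_i\varepsilon_i\av{(\partial_i\bm\kappa)^2}\le4\nu$, and $\delta\le\nu+\sigma(1+\nu)$.
\end{lemma}
\begin{IEEEproof}
Put $\bm\xi_i'=\sqrt{\varepsilon_i'}\,\bm\zeta_{t,i}-\sqrt{1-\varepsilon_i'}\,\rs g'_{t,i}$. Differentiating the Gaussian convolution in \eqref{eq:second} gives
\[
\partial_i\ln\frac{f_{t+1}}\phi(\rs z')=\rs z_i'-\frac{\E[\rs g'_{t,i}|\rs z',\cF_t]}{\sqrt{\varepsilon_i'}}=\sqrt{\frac{1-\varepsilon_i'}{\varepsilon_i'}}\ \E[\bm\xi_i'|\rs z',\cF_t].
\]
The map $(\bm\zeta_t,\rs g_t')\mapsto(\rs z',\bm\xi')$ is orthogonal. By the chain rule, $\E[\tilde{\bm\kappa}_t]-\E[\bm\kappa_{t+1}]$ is the mean relative entropy, with respect to $\phi$, of the law of $\bm\xi'$ given $(\rs z',\cF_t)$. A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\phi$. Hence
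\[
\sum\nolimits_i\varepsilon_i'\,\E[(\partial_i\bm\kappa_{t+1})^2]\le2\big(\E[\tilde{\bm\kappa}_t]-\E[\bm\kappa_{t+1}]\big).
\]
Averaging over $t$ proves the first two claims.

Let $\delta_i$ be the time average of $\frac12\ln(2\pi e)-h(\bm\zeta_{t,i}|\bm\zeta_{t,<i},\cF_t)$. Since $\av{\bm\zeta_i^2}=1$, we have $\delta_i\ge0$ and $\sum_i\delta_i=\delta$. The conditional entropy power inequality gives
\[
h(\rs z_i'|\rs z'_{<i},\cF_t)\ge h(\rs z_i'|\bm\zeta_{t,<i},\cF_t)\ge\tfrac12\ln\big((1-\varepsilon_i')e^{2h(\bm\zeta_{t,i}|\bm\zeta_{t,<i},\cF_t)}+2\pi e\,\varepsilon_i'\big).
\]
The right side is convex in the entropy it contains, so the inequality passes to time averages. Summing over $i$ yields $\nu\ge\sum_i\nu_i$, where $\nu_i\ge0$ is defined by $e^{2\nu_i}=1+\varepsilon_i'(e^{2\delta_i}-1)$. Then $e^{2\delta_i}\le e^{2\nu_i}(1+4\nu_i/\varepsilon_i)$, and so $\delta_i\le\nu_i+\ln(1+2\sqrt{\nu_i/\varepsilon_i})$. By concavity and the Cauchy--Schwarz inequality,
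\[
\delta\le\nu+m\ln(1+2\sqrt{\nu\tau}/m)\le\nu+\sigma\max(1,2\sqrt\nu)\le\nu+\sigma(1+\nu),
\]
which is the third claim.
\end{IEEEproof}

We need a substitute for Kraft's inequality. Let $s=1+\av{|\bm\lambda-\rho|}$ measure the spread of the lengths, and set
\[
\varpi(a)=\frac{2^{-\ell(a)}}{4s}\exp\Big(-\frac{|\ell(a)\ln2-\rho|}{s}\Big).
\]
Grouping strings by length gives $\sum_a\varpi(a)\le(1+2s/\ln2)/(4s)\le1$. Define
\begin{equation}\label{eq:chi}
\bm\chi_t=-\ln\varpi(\rs a_t)-\rho+\bm\kappa_t-\tilde{\bm\kappa}_t+\tfrac12\big(\|\rs e_t\|^2-\|\rs z_t\|^2\big)
\end{equation}
and $\Omega=\av{-\ln\varpi(\rs a)}-\rho=\av{\bm\chi}+\nu$. By the definition of $\varpi$,
\begin{equation}\label{eq:account}
\rho-\av{\bm\lambda}\le1+\ln(4s)-\Omega .
\end{equation}
It remains to bound $\Omega$ from below and $s$ from above.

Let $\cG_t$ be generated by $\cF_t$ and $\bm\zeta_t$. With $\cG_t$ fixed, $\bm\chi_t$ is a smooth function of $\bm\xi_t$ defined on all of $\mathbb R^m$. For any nonnegative function $\Psi$ of $\cG_t$ and $\bm\xi_t$,
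\begin{equation}\label{eq:cm}
\E[e^{-\bm\chi_t}\Psi]\le\sup\int\phi(\xi)\Psi\,d\xi ,
\end{equation}
where the supremum is over realizations of $\cG_t$. To prove this, condition on $\cF_{t-1}$, and let $y_a,\tilde f_a$ be the values of $\rs y_t,\tilde f_t$ when $\rs a_t=a$. The density of $(\rs a_t,\rs e_t,\rs g_t)$ at $(a,\bar e,g)$ is at most $e^{-\rho}f_t(y_a+G\bar e)\phi(g)$, because the conditional probability of $a$ given $\rs z_t$ is at most one. Multiplying this bound by $e^{-\bm\chi_t}$ gives
\[
\varpi(a)\,\phi(\bar e)\phi(g)\,\tilde f_a(\zeta)/\phi(\zeta)=\varpi(a)\tilde f_a(\zeta)\phi(\xi).
\]
Integrating against $\Psi$ and summing over $a$ proves \eqref{eq:cm}.

Taking $\Psi=1$ gives $\E[e^{-\bm\chi_t}]\le1$. The same holds for $\bm\kappa_t$ and $\tilde{\bm\kappa}_t$ by their definitions. Jensen's inequality and $x_-\le e^{-x}/2$ now give
\begin{equation}\label{eq:abs}
0\le\nu\le\Omega,\qquad\av{|\bm\chi|}\le\Omega+1,\qquad\av{|\bm\kappa|}\le\delta+1,\qquad\av{|\tilde{\bm\kappa}|}\le\delta+1 .
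\end{equation}
Call $\rs n_t=\rs h_t\tp\bm\xi_t$ a \emph{component} of $\bm\xi$ if $\rs h_t$ is $\cG_t$-measurable and $\|\rs h_t\|\le1$. For $\Psi=e^{\rs n_t^2/4}$, the right side of \eqref{eq:cm} is at most $\sqrt2$. So every component satisfies
\begin{equation}\label{eq:crude}
\nu+\av{\rs n^2}/4\le\Omega+\tfrac12 .
\end{equation}
The next lemma is the main step. It replaces $\Omega$ in \eqref{eq:crude} by $\Omega^\circ=\Omega-\ln\omega$, up to constants.

\begin{lemma}\label{lem:slack}
We have $\Omega^\circ\ge-C$, and every component of $\bm\xi$ satisfies $\nu+\av{\rs n^2}\le C(1+\Omega^\circ_+)$.
\end{lemma}
\begin{IEEEproof}
If $\omega=1$, use \eqref{eq:crude}. So assume $\omega=k/\sqrt\tau>1$. We find a direction in which $\bm\chi$ usually has a large derivative, and use it to improve \eqref{eq:cm}. Time indices are omitted.

\emph{Choice of direction.} Put $\varepsilon_0=k/(4\tau)$, so that $\varepsilon_0k=\omega^2/4$. At most $\varepsilon_0\tau=k/4$ indices have $\varepsilon_i<\varepsilon_0$. Let $\Pi$ be the orthogonal projection onto
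\[
\{v:\ v_i=(Gv)_i=0\text{ whenever }\varepsilon_i<\varepsilon_0\}.
\]
This subspace has codimension at most $k/2$. The matrix $N=\Pi MU$ therefore has operator norm at most one, and $\Tr(NN\tp)\ge\frac12\Tr(\Pi M^2)\ge k/4$. Set $\rs b=N\bm\zeta-\Pi G\tp\rs y$ and $\rs v=\rs b/\|\rs b\|$. If $\rs b=0$, let $\rs v$ be a fixed unit vector of the subspace. Both vectors are $\cG$-measurable.

With $\cG$ fixed, $\bm\chi$ equals a constant plus $\ln f(\rs y+G\rs e)+\frac12\|\rs e\|^2$. Its derivative with respect to $\rs e$ along $\rs v$ is
\[
\partial_{\rs v}\bm\chi=\|\rs b\|+\rs v\tp MV\bm\xi+(G\rs v)\tp\nabla\bm\kappa .
\]
Let $\mathcal A$ be the event that $\partial_{\rs v}\bm\chi\ge\sqrt k/16$, and let $p=1-\av{1_{\mathcal A}}$.

\emph{The event $\mathcal A$ is likely.} It can fail only if
\[
\|\rs b\|<\sqrt k/4,\qquad|\rs v\tp MV\bm\xi|>\sqrt k/8,\qquad\text{or}\qquad|(G\rs v)\tp\nabla\bm\kappa|>\sqrt k/16 .
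\]
If $\bm\zeta$ were standard normal given $\cF_t$, then, using $1+3x\ge4^x$ on $[0,1]$, we would have
\[
\E[e^{-3\|\rs b\|^2/2}]\le\det(I+3NN\tp)^{-1/2}\le2^{-k/4}.
\]
The first failure event would then have probability at most $e^{3k/32}2^{-k/4}\le e^{-k/16}$. Apply the Donsker--Varadhan inequality to $k/16$ times its indicator. Its true average probability is thus at most $16(\delta+\ln2)/k$.

The variable $\rs v\tp MV\bm\xi$ is a component. By \eqref{eq:crude} and Markov's inequality, the second event has average probability at most $64(4\Omega+2)/k$. The vector $G\rs v$ has norm at most one and vanishes where $\varepsilon_i<\varepsilon_0$. By Lemma \ref{lem:diss}, the third event has average probability at most $1024\nu/(\varepsilon_0k)$. Finally, $\nu\le\Omega$, $\delta\le2\sqrt\tau(1+\Omega)$, and $k\ge\omega$. We obtain $p\le C(1+\Omega)/\omega$, and hence
\begin{equation}\label{eq:bad}
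p\ln\omega\le C(1+\ln\omega+\Omega^\circ_+)\frac{\ln\omega}\omega\le C(1+\Omega^\circ_+).
\end{equation}

\emph{Anticoncentration on $\mathcal A$.} We claim that, for each realization of $\cG$ and each measurable $\psi\ge0$,
\begin{equation}\label{eq:anti}
\int\phi(\xi)\,e^{\rs n^2/4}\,1_{\mathcal A}\,\psi(\bm\chi)\,d\xi\le\frac C\omega\int_{\mathbb R}\psi .
\end{equation}
Let $\eta=1/\|V^{-1}\rs v\|\ge\sqrt{\varepsilon_0/2}$, and let $u=\eta V^{-1}\rs v$, which is a unit vector. Write $\xi=xu+\xi_\perp$ with $\xi_\perp\perp u$. By the Cauchy--Schwarz inequality, $\rs n^2\le x^2+n_\perp^2$, where $n_\perp$ is a linear functional of $\xi_\perp$ of norm at most one. The Gaussian integral of $e^{n_\perp^2/4}$ is at most $\sqrt2$. It is therefore enough to bound the integral over $x$, with $\xi_\perp$ fixed and with weight $w(x)=(2\pi)^{-1/2}e^{-x^2/4}$.

Let $F(x)$ be the value of $\bm\chi$ on this line. A unit change in $x$ moves $\rs e$ by $\eta\rs v$, so $\mathcal A$ is the set where $F'\ge\mu:=\eta\sqrt k/16$. By \eqref{eq:white}, $\ln f(z)+\frac12\sum_iz_i^2/\varepsilon_i$ is the logarithm of a Laplace transform, and so it is convex. The properties of $G\rs v$ then give $F''\ge-\eta^2/\varepsilon_0$ everywhere. By Taylor's theorem, two points of $\mathcal A$ with the same value of $F$ are at least $l=2\mu\varepsilon_0/\eta^2$ apart.

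The weight $w$ is unimodal, with maximum below $\frac12$ and integral $\sqrt2$. Its sum over an $l$-separated set is thus at most $1+\sqrt2/l$. Changing variables from $x$ to $F(x)$ gives
\[
\int_{\mathcal A}w(x)\psi(F(x))\,dx=\int_{\mathbb R}\psi(c)\sum_{x\in\mathcal A:\,F(x)=c}\frac{w(x)}{F'(x)}\,dc\le\Big(\frac1\mu+\frac{\sqrt2}{\mu l}\Big)\int_{\mathbb R}\psi .
\]
Since $\mu\ge\omega/46$ and $\mu l=\omega^2/512$, this proves \eqref{eq:anti}.

\emph{Combining the estimates.} Let $\bm\chi^\circ=\bm\chi-1_{\mathcal A}\ln\omega$. Apply \eqref{eq:cm} to
\[
\Psi=e^{\rs n^2/4}\big(1_{\mathcal A}\,\omega\,e^{-|\bm\chi-\ln\omega|/2}+1_{\mathcal A^c}\big).
\]
By \eqref{eq:anti}, we get $\E[\exp(\rs n^2/4-\bm\chi^\circ-|\bm\chi^\circ|/2)]\le C$. Where $\bm\chi^\circ<0$, the exponent is at least $\bm\chi^\circ_-/2$, so $\E[\bm\chi^\circ_-]\le C$. Jensen's inequality and $|x|=x+2x_-$ then give $\av{\rs n^2}/6\le\av{\bm\chi^\circ}+C$. But $\av{\bm\chi^\circ}=\Omega^\circ-\nu+p\ln\omega$. By \eqref{eq:bad},
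\[
0\le\nu+\av{\rs n^2}/6\le\Omega^\circ+C(1+\Omega^\circ_+),
\]
which implies both assertions.
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
Some component of $\bm\xi$ satisfies $s\le C\sigma(1+\nu+\av{\rs n^2})+C\Omega$.
\end{lemma}
\begin{IEEEproof}
Rearranging \eqref{eq:chi} gives
\[
\bm\lambda-\rho=\bm\chi-\bm\kappa+\tilde{\bm\kappa}-\tfrac12(\|\rs e\|^2-m)+\tfrac12(\|\rs z\|^2-m)-|\bm\lambda-\rho|/s-\ln(4s).
\]
Average the absolute values, and use \eqref{eq:abs} and $\ln(4s)\le s/2+2$. This yields
\begin{equation}\label{eq:s}
s\le C(1+\Omega+\delta)+\av{|\|\rs e\|^2-m|}+\av{|\|\rs z\|^2-m|}.
\end{equation}
For $c\in[0,1]^m$, let $\rs q^c_t=\sum_ic_i(\rs e_{t,i}^2-1)$. Then $\|\rs e_t\|^2-m=\rs q_t^c$ for $c_i=1$. By \eqref{eq:white}, $\|\rs z_{t+1}\|^2-m$ equals $\rs q_t^c$ for $c_i=1-\varepsilon_i$, plus a remainder with average second moment $\sum_i(4\varepsilon_i-2\varepsilon_i^2)\le2m$. Of these two choices of $c$, fix the one with the larger $\av{|\rs q^c|}$. The last two terms of \eqref{eq:s} then sum to at most $2\av{|\rs q^c|}+\sqrt{2m}$.

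Define $\rs p_i=c_i\bm\zeta_i/(U_{ii}V_{ii})$ and the component $\rs n=\rs p\tp\bm\xi/\|\rs p\|$, with $\rs n=0$ if $\rs p=0$. Since $\E[\bm\zeta_i\bm\xi_i|\rs e]=U_{ii}V_{ii}(\rs e_i^2-1)$, we have $\rs q^c=\E[\,\|\rs p\|\rs n\,|\,\rs e]$. Also $U_{ii}^2V_{ii}^2\ge\varepsilon_i/4$, so $\av{\|\rs p\|^2}\le4\tau$. Hence $\av{|\rs q^c|}\le2\sqrt{\tau\av{\rs n^2}}$. Trivially, $\av{|\rs q^c|}\le2m$ as well. By \eqref{eq:sizes}, $\av{|\rs q^c|}\le C\sigma(1+\av{\rs n^2})$. Substitute this and the bound on $\delta$ from Lemma \ref{lem:diss} into \eqref{eq:s}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:slack} to the component from Lemma \ref{lem:spread}. Since $\Omega\le\Omega^\circ_++\ln\omega$ and $\ln\omega\le C\sigma$, we get $s\le C\sigma(1+\Omega^\circ_+)$. Then \eqref{eq:account} gives
\[
\rho-\av{\bm\lambda}\le\ln(\sigma/\omega)+C+\ln(1+\Omega^\circ_+)-\Omega^\circ .
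\]
The last two terms sum to at most $C$, because $\Omega^\circ\ge-C$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Rate Distortion Formulation}
Bounds on $\tau$ and $k$ over $\cP(\gamma)$ turn Theorem \ref{thm:main} into a comparison with the semidefinite program of \cite{SDP}.

\begin{corollary}\label{cor:rd}
Consider a system as in Section \ref{sec:model}.
\begin{enumerate}
\item There is a finite $c$, depending only on $(A,B,W,Q,R)$, such that $\cL(\gamma)\ge\cR(\gamma)-c$ for all $\gamma>\Tr(WS)$.
\item Suppose $\Theta\succeq\vartheta(W^{-1}+A\tp W^{-1}A)$ for some $\vartheta>0$, and $0<\gamma-\Tr(WS)\le\vartheta m/2$. Then $\cL(\gamma)\ge\cR(\gamma)-C$, where $C$ is an absolute constant.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\gamma_0=\Tr(WS)+1$ and $A_K=A+BK$. Choose $\epsilon>0$ so that $\sqrt{1+\epsilon}\,A_K$ is stable. Every $P\in\cP(\gamma_0)$ satisfies
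\[
P\preceq(1+\epsilon)A_KPA_K\tp+(1+1/\epsilon)BKPK\tp B\tp+W,
\]
and $\Tr(KPK\tp)\le1/\lambda_{\min}(R)$. Iterating shows that $\cP(\gamma_0)$ is bounded. So $\Delta(P)\le\frac12\log_2\tau$ is bounded above on this set, which settles $\gamma\le\gamma_0$. For larger $\gamma$, use $\cR(\gamma)\le\cR(\gamma_0)<\infty$ and $\cL\ge0$.

In the second case, every $P\in\cP(\gamma)$ has $\tau\le3m/2$ and $\Tr(\Sigma_P^{-1}P)\le\Tr(W^{-1}P)\le m/2$. The Cauchy--Schwarz inequality gives $k\ge m/4$. By \eqref{eq:Delta}, $\Delta(P)\le\log_26$.
\end{IEEEproof}

\section{Upper bounds}
We now show that the dependence on $m$ and $\tau$ in Theorem \ref{thm:main} is attained. Consider $m$ identical scalar loops sharing one channel. That is, $A=\alpha I$ and $B,W,Q,R$ are multiples of $I$. Rescale the state so that $W=I$, and assume $\Theta=\vartheta I$ with $\vartheta>0$. Put
\[
D=\frac{\gamma-\Tr S}{\vartheta m},\qquad\Lambda=1+\alpha^2D .
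\]
The function $\log(\alpha^2+1/x)$ is convex and decreasing, so $\cR(\gamma)=\frac m2\big(\log_2(\Lambda/D)\big)_+$.

\begin{theorem}\label{thm:tight}
For these systems, for all $m$, $\alpha$, and $0<D\le\frac12$,
\[
\Big|\cL(\gamma)-\cR(\gamma)+\log_2\big[m\ln(1+\Lambda/m)\big]\Big|\le C .
\]
\end{theorem}

The upper bound uses Lemmas \ref{lem:race} and \ref{lem:basic}. The first runs the construction of \cite{LEG} on several channels at once. Its analysis of the index follows \cite{LEG,LA}.

\begin{lemma}\label{lem:race}
For $j=1,\dots,J$, let the channel $\mathbb P_j(\cdot|z)$ have density $e^{\imath_j(z,\cdot)}$ with respect to a probability measure $\mathbb Q_j$. An encoder observing $\rs z$ can select positive integers $(\rs j,\rs i)$ which, with the shared randomness, determine an output $\rs y$ with the following properties. Given $\rs z$, the index $\rs j$ is uniform and $\rs y\sim\mathbb P_{\rs j}(\cdot|\rs z)$. Moreover,
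\[
\E\big|\ln\rs i-(\imath_{\rs j}(\rs z,\rs y)-\ln J)_+\big|\le C .
\]
\end{lemma}
\begin{IEEEproof}
Share $J$ independent unit-rate Poisson processes, with ordered arrival times $\rs t_{j,i}$ and IID marks $\rs y_{j,i}\sim\mathbb Q_j$. Select the pair that minimizes the score $\rs t_{j,i}e^{-\imath_j(\rs z,\rs y_{j,i})}$, and output its mark. Given $\rs z$, the mapping theorem shows that the scores of process $j$ form a unit-rate Poisson process with marks from $\mathbb P_j(\cdot|\rs z)$. This gives the law of $(\rs j,\rs y)$. The least score is $\rs r/J$, where $\rs r$ is a unit exponential independent of $(\rs z,\rs j,\rs y)$. The selected arrival time is $\rs t=\rs r\,e^{\imath_{\rs j}(\rs z,\rs y)}/J$.

Given $(\rs z,\rs j,\rs y,\rs r)$, the other points form a Poisson process on the region of larger scores. So $\rs i-1$ is conditionally Poisson with mean
\[
\bar{\rs t}=\int\big(\rs t-\rs r\,e^{\imath_{\rs j}(\rs z,y)}/J\big)_+\,\mathbb Q_{\rs j}(dy)\in[\rs t-\rs r,\rs t].
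\]
The conditional mean of $\rs i/(1+\bar{\rs t})$ is one, and that of its reciprocal is at most two. Hence $\E|\ln\rs i-\ln(1+\bar{\rs t})|\le\ln3$. Next, $0\le\ln(1+\rs t)-\ln(1+\bar{\rs t})\le\ln(1+\rs r)$. Finally, $\ln(1+\rs t)$ is within $|\ln\rs r|+\ln2$ of $(\imath_{\rs j}(\rs z,\rs y)-\ln J)_+$.
\end{IEEEproof}

The index $\rs i$ is sent as its binary expansion without the leading one, which takes $\lfloor\log_2\rs i\rfloor$ bits. Both codes below keep a prediction $\bar{\rs x}_t$, with $\bar{\rs x}_0=0$. They simulate a channel from $\rs z_t=\rs x_t-\bar{\rs x}_t$ to an output $\rs y_t$, and set
\[
\rs u_t=K(\bar{\rs x}_t+\rs y_t),\qquad\bar{\rs x}_{t+1}=(A+BK)(\bar{\rs x}_t+\rs y_t).
\]
With $\rs e_t=\rs z_t-\rs y_t$, we have $\rs z_{t+1}=A\rs e_t+\rs w_t$. If $\E[\rs e_t\rs e_t\tp]\to P$, then the state has bounded second moments, and the cost is $\Tr(WS)+\Tr(\Theta P)$ by \eqref{eq:cost}. The next lemma is a direct consequence of \cite{SDP} and \cite{LEG}.

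\begin{lemma}\label{lem:basic}
Every system as in Section \ref{sec:model} satisfies $\cL(\gamma)\le\cR(\gamma)+1.54$.
\end{lemma}
\begin{IEEEproof}
Fix $P\in\cP(\gamma)$, and let $H=I-P\Sigma_P^{-1}$. Simulate $\rs y_t=H\rs z_t+\rs n_t$, where $\rs n_t\sim\mathcal N(0,HP)$. The covariance of $\rs z_t$ obeys a Lyapunov recursion with a positive definite forcing term and the fixed point $\Sigma_P\succ0$. It therefore converges to $\Sigma_P$. Consequently, $\E[\rs e_t\rs e_t\tp]\to P$ and $I(\rs z_t;\rs y_t)\to r(P)$ bits. Use Lemma \ref{lem:race} with $J=1$ and with $\mathbb Q_1$ the law of $\rs y_t$. For this case, \cite[proof of Theorem 1]{LEG} shows that $\E[\log_2\rs i]\le I(\rs z_t;\rs y_t)+1+e^{-1}\log_2e$.
\end{IEEEproof}

Thus both bounds in Corollary \ref{cor:rd} are tight up to their additive constants.

\begin{IEEEproof}[Proof of Theorem \ref{thm:tight}]
In this proof, let $\sigma=m\ln(1+\sqrt{\Lambda/m})$ and $\omega=1+\sqrt{m/\Lambda}$. Treating $\Lambda\le m$ and $\Lambda\ge m$ separately shows that $\sigma/\omega\asymp m\ln(1+\Lambda/m)$. Every $P\in\cP(\gamma)$ has $\tau\le m\Lambda$ and, as in Corollary \ref{cor:rd}, $k\ge m/4$. Hence $\Delta(P)\le\log_2(\sigma/\omega)+2$, and Theorem \ref{thm:main} gives the lower bound.

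For the upper bound, choose an absolute constant $\Lambda_0\ge4$ such that
\begin{equation}\label{eq:L0}
\tfrac14\ln\Lambda-\ln\big(1+\ln(1+\sqrt\Lambda)\big)\ge1\quad\text{for all }\Lambda\ge\Lambda_0 .
\end{equation}
If $\Lambda<\Lambda_0$, Lemma \ref{lem:basic} suffices. Otherwise, the encoder will choose among $J=\lceil\sigma/\omega\rceil$ resolutions. This saves $\log_2J$ bits, and the size of the index nearly reveals the choice.

\emph{The channels.} Let $\upsilon(n)=(\|n\|^2-m)/2$. Let $p$ be the spherically symmetric density under which $\upsilon$ is uniform on $[-\omega/4,\omega/4]$. Its covariance is $I$. Let $q$ be the density proportional to $\phi\,e^{-|\upsilon|/\omega}$. Under $\phi$, the variable $\upsilon+m/2$ has a Gamma law with shape $m/2$. By Stirling's formula, its density is $\asymp m^{-1/2}$ where $|\upsilon|\le3\sqrt m/8$, and is everywhere at most $Cm^{-1/2}$ if $m\ge2$. Since $1\le\omega\le3\sqrt m/2$,
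\begin{equation}\label{eq:pq}
p\asymp\frac{\sqrt m}\omega\,\phi\ \text{ on the support of }p,\qquad q\asymp\frac{\sqrt m}\omega\,\phi\,e^{-|\upsilon|/\omega}.
\end{equation}
(For $m=1$, use that the normalizing integral of $q$ is at most one.)

Let $\beta=1-D/\Lambda$. Choose $N_j$ proportional to $e^{j\omega/m}$, for $1\le j\le J$, with arithmetic mean $\beta D$. Then $N_J/N_1\le1+\sqrt{\Lambda/m}$. For uniform $\rs j$, Kantorovich's inequality gives
\begin{equation}\label{eq:kant}
\E[N_{\rs j}]\,\E[1/N_{\rs j}]\le\frac{(N_1+N_J)^2}{4N_1N_J}\le1+\frac\Lambda{4m}.
\end{equation}
Channel $j$ is $\rs y=\beta\rs z+\sqrt{N_j}\,\rs n$, with $\rs n\sim p$. Both ends compute
\[
\rs v_0=\Lambda,\qquad\rs v_{t+1}=1+\alpha^2\big((1-\beta)^2\rs v_t+N_{\rs j_t}\big),\qquad\rs s_{t,j}=\beta^2\rs v_t+N_j .
\]
At time $t$, apply Lemma \ref{lem:race} conditionally on the past, with $\mathbb Q_j$ equal to $q$ scaled by $\sqrt{\rs s_{t,j}}$. The pairs $(\rs j_t,\rs n_t)$ are then IID and independent of $\rs x_0$ and the process noise.

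Assume for now that $X_0=\Lambda I$. Given the sequence $\{\rs j_t\}$, the vectors $\rs z_t$ and $\rs y_t$ have covariances $\rs v_tI$ and $\rs s_tI$, where $\rs s_t=\rs s_{t,\rs j_t}$. By induction, $\E[\rs v_t]=\Lambda$, $\E[\rs s_t]=\beta\Lambda$, and $\E[\rs e_t\rs e_t\tp]=DI$. So the cost is $\gamma$. Let $\bm\mu_{t,j}=\frac m2\ln(\rs s_{t,j}/N_j)$ and $\bm\mu_t=\bm\mu_{t,\rs j_t}$. By \eqref{eq:pq}, the selected log density ratio $\bm\iota_t=\imath_{\rs j_t}(\rs z_t,\rs y_t)$ satisfies
\begin{equation}\label{eq:iota}
\big|\bm\iota_t-\bm\mu_t+\upsilon(\rs n_t)-\bm\upsilon_t-|\bm\upsilon_t|/\omega\big|\le C,\qquad\bm\upsilon_t=\upsilon(\rs y_t/\sqrt{\rs s_t}).
\end{equation}
Both $\upsilon(\rs n_t)$ and $\bm\upsilon_t$ have mean zero.

\emph{Moments.} For $t\ge1$, write $\rs s_t=\rs s'+\rs s''$, where $\rs s'=\alpha^2\beta^2N_{\rs j_{t-1}}$. The two summands are independent, and
\[
\E[\rs s'']/\E[\rs s_t]=1-\beta^2(1-1/\Lambda)\le2/\Lambda .
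\]
By \eqref{eq:kant},
\[
\E\Big[\frac{\rs s_t}{N_{\rs j_{t-1}}}\Big]\le\frac\Lambda D\Big(1+\frac1{2m}\Big),\qquad\E\Big[\frac{\rs s''}{\rs s'}\Big]\le\frac4\Lambda+\frac1m .
\]
Since $\rs j_{t-1}$ and $\rs j_t$ have the same law, the first bound and Jensen's inequality give $\E[\bm\mu_t]\le\cR\ln2+\frac14$.

Given $\{\rs j_t\}$, the vector $\rs y_t$ is a sum of independent spherically symmetric vectors, whose variances per coordinate $s_l$ sum to $\rs s_t$. The squared norm of a summand has variance $2ms_l^2$ if the summand is Gaussian, and at most $\omega^2s_l^2$ if it is a scaled sample of $p$. The summand with $s_l=\rs s'$ is of the second kind. The cross terms add $4m\sum_{l<l'}s_ls_{l'}$ to the variance of $\|\rs y_t\|^2$. That variance is therefore at most $\omega^2\rs s_t^2+2m(\rs s_t^2-\rs s'^2)$. It follows that $\E[\bm\upsilon_t^2]\le\omega^2/4+m\E[\rs s''/\rs s']\le5\omega^2$. By \eqref{eq:iota},
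\begin{equation}\label{eq:mom}
\E[\bm\iota_t]\le\cR\ln2+C,\qquad\E[(\bm\iota_t-\bm\mu_t)^2]\le C\omega^2 .
\end{equation}

\emph{The packet.} We have $\alpha^2\ge2(\Lambda-1)$ and $\beta^2\ge\frac12$. So for $t\ge1$ and every $j$,
\[
\beta^2\rs v_t/N_j\ge\alpha^2\beta^2N_1/N_J\ge\sqrt\Lambda-1\ge1 .
\]
This gives $\bm\mu_{t,j}\ge\frac m4\ln\Lambda$ and $\bm\mu_{t,j}-\bm\mu_{t,j+1}\ge\omega/4$. Also $\ln J\le\ln(1+\sigma)\le m\ln(1+\ln(1+\sqrt\Lambda))$, so \eqref{eq:L0} yields $\bm\mu_t-\ln J\ge m$. Therefore
\[
\E[(\ln J-\bm\iota_t)_+]\le\E[(\bm\iota_t-\bm\mu_t)^2]/(4m)\le C .
\]
Lemma \ref{lem:race} and \eqref{eq:mom} now imply
\[
\E[\ln\rs i_t]\le\cR\ln2-\ln J+C,\qquad\E|\ln(J\rs i_t)-\bm\mu_t|\le C\omega .
\]
Let $\hat{\rs j}_t$ be the smallest $j$ that minimizes $|\ln(J\rs i_t)-\bm\mu_{t,j}|$. The spacing of the $\bm\mu_{t,j}$ gives $\E|\rs j_t-\hat{\rs j}_t|\le C$. The packet consists of $\rs j_t-\hat{\rs j}_t$ in a signed unary code, followed by $\rs i_t$. The decoder reads the header, obtains $\rs i_t$ from the remaining bits, computes $\hat{\rs j}_t$, and recovers $\rs j_t$. The expected length is at most $\cR-\log_2(\sigma/\omega)+C$ for $t\ge1$, and it is finite for $t=0$.

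For general $X_0$, use the same code. The vector $\rs z_t$ changes by $(\alpha D/\Lambda)^t$ times a fixed Gaussian vector, and $|\alpha|D/\Lambda\le\sqrt D/2<1$. The resulting changes in $\rs e_t$ and $\bm\upsilon_t$ vanish in mean square, so the same time-average bounds hold.
\end{IEEEproof}

\begin{corollary}\label{cor:scalar}
For every scalar plant with $\Theta>0$ and every $D>0$,
\[
\big|\cL(\gamma)-\cR(\gamma)+\log_2\big(1+\min\{\cR(\gamma),\ln\Lambda\}\big)\big|\le C .
\]
\end{corollary}
\begin{IEEEproof}
If $D\le\frac12$, then $\cR\ge\frac12\log_2\Lambda$. So $1+\min\{\cR,\ln\Lambda\}\asymp\ln(1+\Lambda)$, and Theorem \ref{thm:tight} applies. If $D>\frac12$, then $1+\min\{\cR,\ln\Lambda\}\asymp1+\cR\asymp\ln(2+\alpha^2/2)$, and $\cR$ is within one bit of its value at $D=\frac12$. The code for $D=\frac12$ gives the upper bound, and \eqref{eq:old} gives the lower bound.
\end{IEEEproof}

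\section{Conclusion}
For each plant considered here, the minimum DI describes the bitrate without prefix constraints up to an error that is bounded over all cost targets. For scalar plants, the loss in \eqref{eq:old} is attained, up to a constant, only when $1+\ln\Lambda$ is at least of order $\cR$. At high rates, this requires the prediction error to greatly exceed the process noise.

We have shown that Theorem \ref{thm:main} is tight to within an absolute constant for identical loops with $D\le\frac12$, and in the regime of the second part of Corollary \ref{cor:rd}. We do not claim this for general MIMO plants. A characterization that covers them, and the best values of the constants, remain open.

\end{document}
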